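# A SHORT PROOF OF THE SUBDIFFERENTIAL FORMULA FOR CONVEX SPECTRAL FUNCTIONS OF COMPACT OPERATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Borwein, Read, Lewis and Zhu described the subgradients of a unitarily invariant convex function, defined on the compact self-adjoint operators or on a self-adjoint Schatten class, through the restriction of the function to diagonal operators. We give a short proof of their theorem. It works in all the spaces they consider and, like theirs, does not assume lower semicontinuity. Both implications come from one identity for unitary operators that change the phase of a single vector. No von Neumann type inequality, doubly stochastic matrix or operator exponential is needed.

*Mathematics Subject Classification.* Primary 49N15, 47A75, Secondary 90C25.

*Key words and phrases.* convex function, compact operator, unitary invariance, subgradient, pinching.

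## 1. INTRODUCTION

A unitarily invariant function of a compact self-adjoint operator is determined by its values on diagonal operators, and one would like to compute its subgradients from those values. The subject begins with von Neumann's work on invariant matrix norms [12] and Davis's on invariant convex functions [5]. Lewis [11] found the subdifferential formula for Hermitian matrices. Borwein, Read, Lewis and Zhu [2, Theorem 5.8] extended it to compact operators: a subgradient and its base point can be diagonalized together, and the resulting pair of sequences satisfies the subgradient relation for the diagonal restriction. Conversely, every such pair gives a subgradient.

The proof in [2] has two main parts. The first is an infinite-dimensional von Neumann type inequality, obtained from Birkhoff's theorem, the rearrangement inequality and a density argument in two variables. The second is a commutativity theorem, obtained by differentiating a group of unitary exponentials in a non-self-adjoint Schatten norm. The related later work known to us also centres on a trace inequality. Drusvyatskiy and Paquette [8] use it in their short derivation for matrices, and it is an axiom of the Hilbert space framework of Bùi, Bùi and Clason [4]. Dirr and vom Ende [7] prove it for Schatten classes by way of the $C$-numerical range.

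We bypass that inequality, and never order or rearrange eigenvalues. Instead we multiply one unit vector by a scalar $\omega$ of modulus one and fix its orthogonal complement. Optimizing over $\omega$ gives commutativity. Averaging over $\omega=\pm1$ erases the off-diagonal part of one row and one column.

The underlying ideas are classical. Averaging over reflections is the *pinching* operation [1, 6, 9]. The principle that maximality over a group orbit forces commutation is used in [2], and a general form appears in [10]. Our contribution is to apply both in a finite way. We test maximality only against rank-one perturbations of the identity, so that commutativity becomes an exact calculation. We also stop pinching after finitely many steps and diagonalize the remaining block, so that no continuity of the function is required. We have not found this proof in the literature.

Section 2 treats commutativity and Section 3 treats pinching. The theorem is stated and proved in Section 4, and Section 5 gives an example. The rest of this section fixes notation, which follows [2].

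Operators act on the complex Hilbert space $\ell_2^{\mathbf C}$. Its inner product $\langle\cdot|\cdot\rangle$ is linear in the first variable, its canonical basis is $(e^j)$, and $\mathcal U$ is its unitary group. We write $X_{jj}=\langle Xe^j|e^j\rangle$. For a bounded real sequence $x$, the operator $\operatorname{dg}x$ sends $e^j$ to $x_je^j$. Let $B_0$ be the space of compact self-adjoint operators with the operator norm. For $1\le p<\infty$, let $B_p$ be the subspace on which the norm $(\operatorname{tr}|X|^p)^{1/p}$ is finite.

**Assumption 1:** The real sequence spaces $V,W$ and the operator spaces $\mathcal V,\mathcal W$ are given by one of

$$(V,W,\mathcal V,\mathcal W)=(\ell_p,\ell_q,B_p,B_q),\qquad (c_0,\ell_1,B_0,B_1),\qquad (\ell_1,c_0,B_1,B_0),$$

where $1<p<\infty$ and $p^{-1}+q^{-1}=1$.

We use only the following textbook facts about these spaces [9, 13].

- (A) A compact self-adjoint operator on a separable Hilbert space has an orthonormal basis of eigenvectors. Two such operators that commute have a common one.
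- (B) The spaces $\mathcal V$ and $\mathcal W$ are real normed spaces, on which each map $X\mapsto U^*XU$ with $U\in\mathcal U$ is an isometry. The diagonal operators in $\mathcal V$ are the $\operatorname{dg}x$ with $x\in V$, and $\|\operatorname{dg}x\|_{\mathcal V}=\|x\|_V$. The same holds for $\mathcal W$ and $W$.
- (C) The formula $\langle T,X\rangle=\operatorname{tr}(TX)$ defines a real bilinear form on $\mathcal W\times\mathcal V$. It satisfies $\langle U^*TU,U^*XU\rangle=\langle T,X\rangle$ for $U\in\mathcal U$, and $|\langle T,X\rangle|\le\|T\|_{\mathcal W}\|X\|_{\mathcal V}$.

Evaluating the trace in the basis $(e^j)$ gives $\langle\operatorname{dg}y,X\rangle=\sum_jy_jX_{jj}$. In particular $\langle \operatorname{dg}y,\operatorname{dg}x\rangle$ is the usual pairing $\langle y,x\rangle$ of sequences.

A subset of $\mathcal V$, or a function $f:\mathcal V\to\bar{\mathbf R}=[-\infty,+\infty]$, is *unitarily invariant* if it is preserved by every map $X\mapsto U^*XU$ with $U\in\mathcal U$. The function $f$ is *convex* if its epigraph is convex. In that case the set $\{X:f(X)\le\alpha\}$ is convex for every $\alpha\in\bar{\mathbf R}$. For $S\in\mathcal V$ and $T\in\mathcal W$, we write $T\in\partial f(S)$ if $f(S)$ is finite and

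$$f(Q)\ge f(S)+\langle T,Q-S\rangle\quad\text{for all }Q\in\mathcal V.\tag{1}$$

Subgradients $y\in W$ of a function on $V$ are defined in the same way.

## 2. COMMUTATIVITY

Let $P$ be the orthogonal projection onto the span of a unit vector $u$, and let $P^\perp=I-P$. For $|\omega|=1$ the operator $U_\omega=\omega P+P^\perp$ is unitary. Multiplying out, we find that every bounded operator $X$ satisfies

$$U_\omega^*XU_\omega-X=(\omega-1)P^\perp XP+(\bar\omega-1)PXP^\perp.\tag{2}$$

**Lemma 2.1. (Commutativity)** *Suppose $S\in\mathcal V$ and $T\in\mathcal W$ satisfy $\langle T,U^*SU-S\rangle\le0$ for all $U\in\mathcal U$. Then $TS=ST$.*

**Proof** Fix a unit vector $u$ and set

$$c=\operatorname{tr}(TP^\perp SP)=\langle TSu|u\rangle-\langle Su|u\rangle\langle Tu|u\rangle.$$

For $X=S$, the two terms on the right of (2) are adjoint to each other. Hence

$$0\ge\langle T,U_\omega^*SU_\omega-S\rangle=2\operatorname{Re}[(\omega-1)c]\quad\text{whenever }|\omega|=1.$$

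Choosing $\omega$ with $\omega c=|c|$ gives $|c|\le\operatorname{Re}c$, so $c$ is real. Since $\langle Su|u\rangle$ and $\langle Tu|u\rangle$ are real, so is $\langle TSu|u\rangle$. An operator on a complex Hilbert space whose quadratic form is real is self-adjoint. Thus $TS=(TS)^*=ST$. ♣

## 3. PINCHING

The set in the next lemma need not be closed.

**Lemma 3.1. (Finite pinching)** *Let $C\subset\mathcal V$ be convex and unitarily invariant, and let $Q\in C$ and $n\in\mathbf N$. Then there is $z\in V$ with $\operatorname{dg}z\in C$ and $z_j=Q_{jj}$ for $j=1,\dots,n$.*

**Proof** Take $u=e^j$ and $\omega=-1$ in (2). For $X\in C$ we obtain

$$PXP+P^\perp XP^\perp=\tfrac12\,(X+U_{-1}^*XU_{-1})\in C.$$

This operation replaces the off-diagonal entries in row $j$ and column $j$ by zero and changes no other entry. Starting from $Q$ and applying it for $j=1,\dots,n$, we see that $C$ contains

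$$\begin{pmatrix}Q_{11}&&\\&\ddots&\\&&Q_{nn}\end{pmatrix}\oplus Q',$$

where $Q'$ is a compact self-adjoint operator on $\{e^1,\dots,e^n\}^\perp$. By (A), some unitary operator $U'$ on that subspace makes $U'^*Q'U'$ diagonal in the basis $(e^j)_{j>n}$. Conjugating by $I_n\oplus U'$ gives a diagonal operator in $C$ whose first $n$ diagonal entries are $Q_{11},\dots,Q_{nn}$. By (B) it equals $\operatorname{dg}z$ for some $z\in V$. ♣

## 4. THE SUBDIFFERENTIAL

We can now prove [2, Theorem 5.8].

**Theorem 4.1. (Convex subgradients)** *Under Assumption 1, suppose $f:\mathcal V\to\bar{\mathbf R}$ is convex and unitarily invariant. The following are equivalent for $S\in\mathcal V$ and $T\in\mathcal W$:*

- (i) *$T\in\partial f(S)$;*
- (ii) *there are $U\in\mathcal U$, $x\in V$ and $y\in\partial(f\circ\operatorname{dg})(x)\subset W$ such that $S=U^*(\operatorname{dg}x)U$ and $T=U^*(\operatorname{dg}y)U$.*

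**Proof** Both $f$ and the pairing are unitarily invariant, so (i) is unaffected when $S$ and $T$ are conjugated by the same unitary operator.

(i) ⇒ (ii). Putting $Q=U^*SU$ in (1) gives $\langle T,U^*SU-S\rangle\le0$ for all $U\in\mathcal U$. By Lemma 2.1, $S$ and $T$ commute. By (A) and (B) we may write $S=U^*(\operatorname{dg}x)U$ and $T=U^*(\operatorname{dg}y)U$ with $U\in\mathcal U$, $x\in V$ and $y\in W$. Then $\operatorname{dg}y\in\partial f(\operatorname{dg}x)$, and restricting this subgradient inequality to diagonal operators gives $y\in\partial(f\circ\operatorname{dg})(x)$.

(ii) ⇒ (i). We may assume $S=\operatorname{dg}x$ and $T=\operatorname{dg}y$. Then $f(S)$ is finite and (1) holds for diagonal operators. Fix any $Q\in\mathcal V$ and $n\in\mathbf N$, and apply Lemma 3.1 to the convex unitarily invariant set

$$C=\{X\in\mathcal V: f(X)\le f(Q),\ \|X\|_{\mathcal V}\le\|Q\|_{\mathcal V}\}.$$

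This yields a diagonal operator $D\in C$ such that the first $n$ diagonal entries of $Q-D$ vanish. Writing $y^n=(0,\dots,0,y_{n+1},y_{n+2},\dots)$, we obtain from (B) and (C)

$$\langle T,Q-D\rangle=\langle\operatorname{dg}y^n,Q-D\rangle\le2\|y^n\|_W\|Q\|_{\mathcal V}.$$

Therefore

$$f(Q)\ \ge\ f(D)\ \ge\ f(S)+\langle T,D-S\rangle\ \ge\ f(S)+\langle T,Q-S\rangle-2\|y^n\|_W\|Q\|_{\mathcal V}.$$

Since $W$ is $c_0$ or $\ell_q$ with $1\le q<\infty$, we have $\|y^n\|_W\to0$. Letting $n\to\infty$ gives (1). ♣

**Remark 4.2.** The convexity of $f$ enters only through the set $C$. The trace inequality of [2] also applies to functions not known to be convex, and is used there to transfer convexity from $f\circ\operatorname{dg}$ to $f$. We do not reprove that separate result.

## 5. AN EXAMPLE

It is tempting to replace the operator $D$ above by the whole diagonal part of $Q$. The following example shows why Lemma 3.1 stops after finitely many steps.

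**Example 5.1.** Let $f$ equal $0$ on the finite-rank operators in $\mathcal V$ and $+\infty$ elsewhere. This function is convex and unitarily invariant, but not lower semicontinuous. Let $Q$ be the orthogonal projection onto the span of the unit vector $(2^{-j/2})_{j\ge1}$. Its diagonal part has infinite rank, so

$$f(Q)=0\quad\text{while}\quad f\big(\operatorname{dg}(2^{-1},2^{-2},\dots)\big)=+\infty.$$

Thus the usual pinching inequality fails for $f$. In Lemma 3.1, however, the block $Q'$ has rank one and trace $2^{-n}$, and we may take

$$z=(2^{-1},\dots,2^{-n},2^{-n},0,0,\dots).$$

This sequence agrees with the diagonal of $Q$ in the first $n$ places and satisfies $f(\operatorname{dg}z)=0$.
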